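\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{co}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Lagrangian proof of a corrected maximum principle\\ for time-changed Volterra games}
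\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the sufficient maximum principle of Di Nunno and Giordano for forward-backward Volterra games with time-changed L\'evy noise and partial information. Deterministic examples show that the printed statement is false. We correct its adjoint system and its concavity hypotheses, and we give a short proof of the corrected theorem. We assume square integrable solutions, convex control sets, concave boundary terms, and Hamiltonians jointly concave in state and control. The only stochastic tools are the martingale property and the It\^o isometry. No It\^o formula, transformation rule, representation theorem or localization is used.
\end{abstract}

\section{Introduction}

Two players choose controls $u=(u_1,u_2)$, each using their own information, and player $i$ seeks to maximize
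\begin{equation}\label{J}
J_i(u)=\E\Big[\int_0^T F_i(s,u(s),X(s),Y_i(s))\,ds+\varphi_i(X(T))+\psi_i(Y_i(0))\Big].
\end{equation}
The common state solves the Volterra equation
\begin{equation}\label{X}
X(t)=X_0+\int_0^t b(t,s,u(s),X(s))\,ds+\int_0^t\!\!\int_\R\kappa(t,s,z,u(s),X(s-))\,\mu(dsdz),
\end{equation}
with $X_0\in\R$. The process $Y_i$, a recursive utility or a risk evaluation, solves
\begin{align}
Y_i(t)&=h_i(X(T))+\int_t^T g_i(s,u(s),X(s),Y_i(s),\Theta_i(s,\cdot))\,ds\nonumber\\
&\quad-\int_t^T\!\!\int_\R\Theta_i(s,z)\,\mu(dsdz)-\big(M_i(T)-M_i(t)\big).\label{Y}
\end{align}
Here $\mu$ is a time-changed L\'evy noise and $M_i$ is a martingale orthogonal to it. The coefficients are random, so they may depend on the time-change rate.

The main result of Di Nunno and Giordano \cite[Theorem 3.7]{DG} asserts that, under concavity in the state variables, controls which maximize the players' conditional Hamiltonians form a Nash equilibrium. \emph{That statement is false as printed.} For instance, let $T=1$, $X(t)=\int_0^tu_1\,ds$ and $J_1=\E\int_0^1(u_1X-u_1^2/4)\,ds$. The control $u_1=0$ satisfies its hypotheses, yet $u_1=1$ is better. We therefore prove the theorem with three corrections:
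\begin{enumerate}
\item[(a)] the Hamiltonian is concave jointly in the state and the player's own control, and it is maximized over a convex set of controls;
\item[(b)] the memory term in the adjoint equation at time $s$ is an integral over $[s,T]$, instead of $[0,s]$;
\item[(c)] concavity is required of $\varphi_i+\zeta_i(T)h_i$, where $\zeta_i$ is the adjoint of $Y_i$.
\end{enumerate}
We show by examples that none of these can simply be omitted. We also fix three misprints and make the integrability conditions explicit (Remark \ref{compare}). The noise, the nonlinear Volterra dynamics, the orthogonal martingales and the partial information are those of \cite{DG}. The corrections themselves are familiar. Both (a) and (b) appear in \cite{AOY}, and the first version of \cite{DG} had a memory term as in (b) and a sign condition on $\zeta_i$.

Sufficient maximum principles for forward-backward games were proved in \cite{OS}, and the Volterra Hamiltonian used here comes from \cite{AO}. The proof in \cite{DG} follows the same route as those of \cite[Theorem 4.3]{AOY} and the recent \cite[Theorem 3.1]{DNY}. One writes $X$ in differential form, localizes, and applies It\^o's product formula to each state and its adjoint. The resulting iterated stochastic integrals are then removed by a duality formula, which is derived from an integral representation theorem.

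We keep \eqref{X} and \eqref{Y} in integral form and treat them as constraints. Each is multiplied by two multipliers, one at an endpoint and one at intermediate times. Adding the expectations to $J_i$ gives the exact formula \eqref{L}, in which every term is largest at the candidate equilibrium. One ordinary integration by parts identifies the Hamiltonian. The stochastic derivative enters only as the adjoint of a bounded operator, and $X$ is never required to be a semimartingale.

The ideas behind this argument have well-known sources. The view of adjoint processes as dual variables is developed by Bismut \cite{Bismut}. Pairing Volterra equations directly, in place of It\^o's formula, is the idea of Yong's duality principle \cite{Yong}, which is used for necessary conditions in \cite{SWY}. The last step is Mangasarian's concavity argument \cite{Mangasarian}. Our contribution is to combine these into a direct proof for the present game, and to locate the errors in the printed statement.

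Section 2 fixes the framework. Section 3 contains the theorem and its proof, followed by an Arrow-type variant and the zero-sum case. The counterexamples are in Section 4. Section 5 removes the differentiability of the kernels in time.

\section{The noise and the information flows}

Let $\lambda^B,\lambda^H\geq0$ be the time-change rates, both in $L^1(dt\times dP)$, and let $\nu$ be a $\sigma$-finite measure on $\R\setminus\{0\}$ with finite second moment. Put
\[
\ell_s(dz):=\lambda^B_s\delta_0(dz)+\lambda^H_s\nu(dz),\qquad
\langle\phi,\phi'\rangle_s:=\int_\R\phi(z)\phi'(z)\,\ell_s(dz).
\]
Conditionally on the rates, $\mu$ has variance measure $\ell_s(dz)ds$ and is Gaussian on $\{z=0\}$ and centred Poisson on $\{z\neq0\}$. Its right-continuous natural filtration is $\bbF=(\F_t)$, and the rates are adapted to it. The filtration $\bbG=(\calG_t)$ is the initial enlargement of $\bbF$ by the whole path of the rates. See \cite[Section 2]{DS} for this setting.

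Let $\calR^\bbG$ be the Hilbert space of $\bbG$-predictable processes in $L^2(ds\times dP)$, and $\calI^\bbG$ that of $\bbG$-predictable fields with $\E\int_0^T\langle\phi,\phi\rangle_s\,ds<\infty$. Their $\bbF$-predictable subspaces are $\calR^\bbF$ and $\calI^\bbF$. Inside integrals, adapted processes are identified with their predictable versions. For $\phi,\phi'\in\calI^\bbG$, the It\^o integral $I(\phi):=\int_0^T\!\int_\R\phi\,d\mu$ satisfies
\begin{equation}\label{ito}
\E[I(\phi)\,|\,\calG_t]=I(\phi\one_{[0,t]}),\qquad
\E[I(\phi)I(\phi')]=\E\int_0^T\langle\phi,\phi'\rangle_s\,ds,
\end{equation}
and the same holds with $\bbF$ in place of $\bbG$. We use no other property of the noise.

A dot denotes the scalar product of $\R^n\times L^2(\ell_s)$, for $n=1,2$, and $|\cdot|$ its norm. On $\calK:=\calR^\bbF\times\calI^\bbF$ consider the bounded operator
\[
S:\calK\to L^2(dP),\qquad S(\beta,\phi):=\int_0^T\beta(s)\,ds+I(\phi).
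\]
We \emph{define} $D$ to be its adjoint:
\begin{equation}\label{D}
\E[\xi\,Sf]=\E\int_0^T f(s)\cdot D_s\xi\,ds,\qquad \xi\in L^2(dP),\ f\in\calK.
\end{equation}
If $a\in L^2(dt\times dP)$, then $t\mapsto Da(t)$ lies in $L^2([0,T];\calK)$. Hence $D_sa(t)$ has a jointly measurable, square integrable version, which we always use.

The non-anticipating derivative $\mathscr D$ of \cite{DG} is the adjoint of $I$ on $\calI^\bbG$, so that
$D_s\xi=\big(\E[\xi|\F_s],\,\E[\mathscr D_{s,\cdot}\xi|\F_s]\big)$. This formula serves only to compare notations.

\section{The maximum principle for the game}

We write $k:=(b,\kappa)$. The coefficients $k,g_i,F_i$ are jointly measurable and $\bbF$-predictable in $s$, and $b,\kappa$ are $C^1$ in $t$. The last argument $\theta$ of $g_i$ is an element of $L^2(\ell_s)$. The functions $h_i,\varphi_i,\psi_i$ are $C^1$, and $h_i$ may be random and $\F_T$-measurable. We collect the state variables as
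\[
w=(x,y,\theta),\qquad W_i=(X,Y_i,\Theta_i),\qquad \calW:=\calR^\bbF\times\calR^\bbF\times\calI^\bbF .
\]
Along a control $u$ we abbreviate $k(t,s):=k(t,s,u(s),X(s))$, and likewise $g_i(s)$ and $F_i(s)$. Player $i$ observes a filtration $\calE^{(i)}_t\subseteq\F_t$.

\begin{defin}\label{adm}
The admissible controls of player $i$ form a set $\calA_i$ of $(\calE^{(i)}_t)$-predictable processes with values in $A_i\subseteq\R^d$. For each $u\in\calA_1\times\calA_2$, equations \eqref{X}--\eqref{Y} are required to have a solution with $W_i\in\calW$, where $M_i$ is a square integrable $\bbF$-martingale and $M_i(T)-M_i(0)$ is orthogonal to $I(\calI^\bbF)$. We also require the terms of \eqref{J} to be absolutely integrable, and
\begin{equation}\label{L2}
\E\Big[h_i(X(T))^2+\int_0^T\Big(g_i(s)^2+|k(s,s)|^2+\int_s^T|\partial_tk(t,s)|^2dt\Big)ds\Big]<\infty .
\end{equation}
A pair $\hat u\in\calA_1\times\calA_2$ is a \emph{Nash equilibrium} if $J_1(u_1,\hat u_2)\leq J_1(\hat u)$ and $J_2(\hat u_1,u_2)\leq J_2(\hat u)$ for all $u_1\in\calA_1$ and $u_2\in\calA_2$.
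\end{defin}

Given $(p_i,q_i)\in\calR^\bbG\times\calI^\bbG$, let $r_i$ be its orthogonal projection onto $\calK$, that is, $r_i(s)=(\E[p_i(s)|\F_s],\E[q_i(s,\cdot)|\F_s])$. For $\zeta_i\in\calR^\bbF$, the Hamiltonian of player $i$ is
\begin{align}
\calH_i(s,w,u)&:=F_i(s,u,x,y)+\zeta_i(s)g_i(s,u,w)+k(s,s,u,x)\cdot r_i(s)\nonumber\\
&\quad+\int_s^T\partial_tk(t,s,u,x)\cdot D_sp_i(t)\,dt.\label{H}
\end{align}
We assume that it is well defined and Fr\'echet differentiable in $(w,u)$.

Fix $\hat u\in\calA_1\times\calA_2$. A hat denotes evaluation along $\hat u$ and its states $\hat W_i$. The adjoint system is
\begin{align}
dp_i(s)&=-a_i(s)\,ds+\int_\R q_i(s,z)\,\mu(dsdz), & p_i(T)&=\varphi_i'(\hat X(T))+\zeta_i(T)h_i'(\hat X(T)),\label{p}\\
d\zeta_i(s)&=c_i(s)\,ds+\int_\R\eta_i(s,z)\,\mu(dsdz), & \zeta_i(0)&=\psi_i'(\hat Y_i(0)),\label{zeta}
\end{align}
where
\begin{equation}\label{grad}
\big(\E[a_i(s)|\F_s],\,c_i(s),\,\eta_i(s,\cdot)\big)
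=\big(\partial_x\hat\calH_i(s),\,\partial_y\hat\calH_i(s),\,\nabla_\theta\hat\calH_i(s)\big)
=:\nabla_w\hat\calH_i(s).
\end{equation}
A \emph{square integrable solution} is one with $a_i\in\calR^\bbG$, $q_i\in\calI^\bbG$, $p_i(0)\in L^2(\calG_0)$, $c_i\in\calR^\bbF$, $\eta_i\in\calI^\bbF$ and $\zeta_i(0)\in L^2(\F_0)$. Thus $p_i$ is solved for under $\bbG$, as in \cite{DG}, and only the $\bbF$-projection of its drift is prescribed. The equation for $\zeta_i$ involves only $\bbF$-adapted data.

\begin{obs}\label{compare}
The $\bbF$-Hamiltonian of \cite{DG} contains the memory integrand at $(t,s)$ integrated over $s\in[0,t]$ and attached to time $t$. In \eqref{H} it is integrated over $t\in[s,T]$ and attached to time $s$. By Fubini's theorem and the tower property, the two Hamiltonians have the same $dt\times dP$-integral at $\bbF$-predictable arguments, whenever the integrals converge absolutely. Their $x$-derivatives at a fixed time differ, and this is correction (b).

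We read three further discrepancies as misprints.
\begin{itemize}
\item The signs in \eqref{Y} are those of \cite[Section 4.1]{DG}, which match the term $+\zeta_ig_i$ in the Hamiltonian. The opposite signs in \cite[(3.4)]{DG} describe the same class of equations.
\item The terminal value in \eqref{p} contains $h_i'$, as in the proof in \cite{DG}, rather than $h_i$.
\item The gradient $\nabla_\theta$ is taken in $L^2(\ell_s)$, so the printed $\theta$-derivatives are divided by the rates where these are positive.
\end{itemize}
Finally, \eqref{L2} and the square integrability of the adjoint solution spell out the integrability we use, where \cite{DG} combines $L^2$ assumptions with an appeal to localization.
\end{obs}

\subsection{A sufficient condition for equilibrium}

From now on $\calH_i(s,w,v)$ means that player $i$ uses $v\in A_i$ while the opponent's control stays at its value in $\hat u(s)$. For processes $W$ and $v$ we set
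\[
\Phi_i(W,v):=\E\int_0^T\calH_i(s,W(s),v(s))\,ds
\]
whenever the integrand is in $L^1(ds\times dP)$.

\begin{teo}\label{main}
Let $\hat u\in\calA_1\times\calA_2$ and suppose that \eqref{p}--\eqref{grad} has a square integrable solution for $i=1,2$. Assume, for $i=1,2$, that $\psi_i$ and $\varphi_i+\zeta_i(T)h_i$ are a.s.\ concave, and that:
\begin{enumerate}
\item[(i)] $A_i$ is convex and $(w,v)\mapsto\calH_i(s,w,v)$ is concave for a.e.\ $(s,\omega)$;
\item[(ii)] for every $v$ in the convex hull of $\calA_i$, $\Phi_i(\hat W_i,v)$ is defined and
\[
\Phi_i(\hat W_i,v)\leq\Phi_i(\hat W_i,\hat u_i).
\]
\end{enumerate}
Then $\hat u$ is a Nash equilibrium.
\end{teo}

Condition (ii) follows by integration from the conditional maximum condition
\[
\E\big[\calH_i(s,\hat W_i(s),v(s))\,\big|\,\calE^{(i)}_s\big]\leq\E\big[\hat\calH_i(s)\,\big|\,\calE^{(i)}_s\big].
\]
By Remark \ref{compare}, for convex $\calA_i$ it follows in the same way from the maximum condition printed in \cite{DG}. For concave $\varphi_i$ and $h_i$, the function $\varphi_i+\zeta_i(T)h_i$ is concave if $\zeta_i(T)\geq0$ or if $h_i$ is affine.

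\begin{proof}
Fix a player and drop the index $i$. Let this player deviate to $v\in\calA_i$. Denote the resulting pair by $u$ and its states by $W=(X,Y,\Theta)$. By \eqref{L2} we have $\E\int_0^T\sup_{t\in[s,T]}|k(t,s)|^2ds<\infty$. Thus each product integrated in Steps 1 and 2 has two square integrable factors, which justifies every use of Fubini's theorem.

\medskip\noindent\emph{Step 1: the Hamiltonian in integral form.}
Fix $t$ and let $f=(\beta,\phi)\in\calK$ vanish after $t$. By \eqref{p} and \eqref{ito},
\begin{align*}
\E[p(t)\beta(s)]&=\E[p(s)\beta(s)]-\int_s^t\E[a(\tau)\beta(s)]\,d\tau\qquad\text{for a.e. }s\leq t,\\
\E[p(t)I(\phi)]&=\E\int_0^t\langle q,\phi\rangle_s\,ds-\int_0^t\E[a(\tau)I(\phi\one_{[0,\tau]})]\,d\tau .
\end{align*}
Integrating the first line in $s$ and adding the second gives
\[
\E[p(t)\,Sf]=\E\int_0^tf(s)\cdot r(s)\,ds-\int_0^t\E[a(\tau)\,S(f\one_{[0,\tau]})]\,d\tau .
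\]
By \eqref{D}, this says that $r(s)-\int_s^tD_sa(\tau)\,d\tau$ is a version of $D_sp(t)$ on $\{s\leq t\}$. An ordinary integration by parts in $t$ therefore turns \eqref{H} into
\begin{equation}\label{Hint}
\calH(s,W(s),v(s))=F(s)+\zeta(s)g(s)+k(T,s)\cdot D_sp(T)+\int_s^Tk(t,s)\cdot D_sa(t)\,dt .
\end{equation}

\medskip\noindent\emph{Step 2: pairing the state equations with their multipliers.}
Equation \eqref{X} reads $X(t)=X_0+S(k(t,\cdot)\one_{[0,t]})$. Multiply it by $p(T)$ at time $T$ and by $a(t)\,dt$ at time $t$. Since $\E[p(T)+\int_0^Ta\,dt]=\E[p(0)]$, formulas \eqref{D} and \eqref{Hint} give
\begin{equation}\label{fwd}
\E\Big[p(T)X(T)+\int_0^TaX\,dt\Big]=X_0\E[p(0)]+\Phi(W,v)-\E\int_0^T(F+\zeta g)\,ds .
\end{equation}
Next write $\zeta=N+C$, where $N(t):=\zeta(0)+I(\eta\one_{[0,t]})$ is an $\bbF$-martingale and $C(t):=\int_0^tc\,ds$. Multiply \eqref{Y} by $N(T)$ at time $0$ and by $c(t)\,dt$ at time $t$. By \eqref{ito}, and since $M$ is a martingale orthogonal to $\mu$,
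\begin{align}
\E\Big[\zeta(0)Y(0)+\int_0^T\langle\eta,\Theta\rangle_s\,ds\Big]&=\E\Big[N(T)h(X(T))+\int_0^TNg\,ds\Big],\label{bwd1}\\
\E\int_0^TcY\,dt&=\E\Big[C(T)h(X(T))+\int_0^TCg\,ds\Big].\label{bwd2}
\end{align}
Add to \eqref{J} the right-hand sides minus the left-hand sides of \eqref{fwd}--\eqref{bwd2}. The terms in $g$ cancel, and \eqref{grad} yields
\begin{align}
J(u)&=X_0\E[p(0)]+\E[\Gamma(X(T))]+\E[\Psi(Y(0))]\nonumber\\
&\quad+\Phi(W,v)-\E\int_0^T\nabla_w\hat\calH(s)\cdot W(s)\,ds,\label{L}
\end{align}
where
\[
\Gamma(x):=\varphi(x)+\zeta(T)h(x)-p(T)x,\qquad \Psi(y):=\psi(y)-\zeta(0)y .
\]

\medskip\noindent\emph{Step 3: each term is largest at $\hat u$.}
The functions $\Gamma$ and $\Psi$ are concave. The boundary conditions in \eqref{p} and \eqref{zeta} say that $\Gamma'(\hat X(T))=\Psi'(\hat Y(0))=0$. So the first line of \eqref{L} is largest at $\hat u$, and it remains to show that
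\begin{equation}\label{goal}
\Phi(W,v)-\Phi(\hat W,\hat v)\leq\E\int_0^T\nabla_w\hat\calH\cdot(W-\hat W)\,ds,
\end{equation}
where $\hat v$ is the player's own component of $\hat u$. By (i),
\[
\calH(s,W,v)-\hat\calH(s)\leq\nabla_w\hat\calH(s)\cdot(W-\hat W)+\gamma(s),\qquad
\gamma:=(\nabla_v\hat\calH)^{\top}(v-\hat v).
\]
Again by (i), the quotients $\eps^{-1}\big(\calH(s,\hat W,\hat v+\eps(v-\hat v))-\hat\calH(s)\big)$ increase to $\gamma(s)$ as $\eps\downarrow0$. By (ii) they are integrable, with non-positive integrals. Monotone convergence gives $\E\int_0^T\gamma\,ds\leq0$, which proves \eqref{goal}.
\end{proof}

\begin{obs}
The proof uses only that $\bbF\subseteq\bbG$ and that \eqref{ito} holds for both. We may therefore replace $\bbF$ by $\bbG$ throughout. This gives the corrected form of \cite[Proposition 3.8]{DG}, in which the players know the whole time change.
\end{obs}

Formula \eqref{L} was obtained without any concavity. Hence the classical Arrow condition (see \cite{SS}), here in integrated form, can replace (i). It needs no convexity of the control sets.

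\begin{prop}
Theorem \ref{main} remains true if (i) and (ii) are replaced by the following conditions:
\begin{enumerate}
\item[(i$'$)] $\Phi_i$ is defined on $\calW\times\calA_i$, the function $\Phi_i(\cdot,\hat u_i)$ has G\^ateaux gradient $\nabla_w\hat\calH_i$ at $\hat W_i$, and $\Phi_i^*:=\sup_{v\in\calA_i}\Phi_i(\cdot,v)$ is finite and concave on $\calW$;
\item[(ii$'$)] $\Phi_i^*(\hat W_i)=\Phi_i(\hat W_i,\hat u_i)$.
\end{enumerate}
\end{prop}

\begin{proof}
Only \eqref{goal} needs a new argument. For $\eps>0$ put $W^\eps:=\hat W-\eps(W-\hat W)$, so that $(1+\eps)\hat W=\eps W+W^\eps$. Then
\[
(1+\eps)\Phi(\hat W,\hat v)=(1+\eps)\Phi^*(\hat W)\geq\eps\Phi^*(W)+\Phi^*(W^\eps)\geq\eps\Phi(W,v)+\Phi(W^\eps,\hat v).
\]
Thus $\Phi(W,v)-\Phi(\hat W,\hat v)\leq\eps^{-1}\big(\Phi(\hat W,\hat v)-\Phi(W^\eps,\hat v)\big)$. Letting $\eps\downarrow0$ gives \eqref{goal}.
\end{proof}

If $\calH_i$ is the sum of a function of $w$ and a function of $v$, then the concavity of $\Phi_i^*$ follows from concavity in $w$ alone, which is the hypothesis made in \cite{DG}.

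\subsection{Zero-sum games}

Suppose that the players share one backward equation and its solution, and that $(F_2,\varphi_2,\psi_2)=-(F_1,\varphi_1,\psi_1)$. Then $J_2=-J_1$.

\begin{co}
Let the hypotheses of Theorem \ref{main} hold for player $1$, with $\psi_1$ and $\varphi_1+\zeta_1(T)h_1$ affine. Suppose that (i) and (ii) hold for player $2$ with the Hamiltonian $-\calH_1(s,w,(\hat u_1(s),v))$. Then $\hat u$ is a saddle point of $J_1$.
\end{co}

\begin{proof}
The triple $-(p_1,q_1,\zeta_1)$ solves the adjoint system of player $2$, and with this choice \eqref{H} gives $\calH_2=-\calH_1$. So Theorem \ref{main} applies.
\end{proof}

\section{Counterexamples to the printed statement}

In each example $T=1$ and $X_0=0$, and all coefficients that are not mentioned are zero. Player $2$ is inactive, with $A_2=\{0\}$. Unless stated otherwise $A_1=[-1,1]$, and $v$ denotes the action of player $1$. The candidate is $\hat u=0$, for which $\hat W_1=0$ and $J_1(\hat u)=0$. It satisfies the hypotheses of \cite[Theorem 3.7]{DG}, but $J_1(1,0)>0$. The misprints listed in Remark \ref{compare} do not affect these examples.

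\subsection{Joint concavity and convex controls}

Take $b=v$ and $F_1=vx-v^2/4$. The Hamiltonian $vx-v^2/4+vp$ is affine in $x$ for all $v$ and $p$. Along $\hat u$ the adjoint processes vanish, and the Hamiltonian equals $-v^2/4$, which is largest at $v=0$. However,
\[
J_1(1,0)=\int_0^1\Big(s-\frac14\Big)ds=\frac14 .
\]
This game does have an equilibrium, as is assumed throughout \cite{DG}. Indeed $J_1(u)=\E[\frac12X(1)^2-\frac14\int_0^1u_1^2\,ds]\leq\frac14\E[X(1)^2]\leq\frac14$, so $(1,0)$ is one.

Joint concavity is not enough if the maximum is taken over a non-convex set. Take $A_1=\{0,1\}$, $b=v$ and $F_1=v-(x-v)^2$. The adjoint processes again vanish. At $x=0$ the Hamiltonian is $v-v^2$, which is zero on $A_1$. Yet $J_1(1,0)=1-\int_0^1(s-1)^2ds=2/3$.

\subsection{The memory term}

Take $F_1=-v$, $\varphi_1(x)=x$ and
\[
b(t,s,v,x)=v+\alpha(t,s)x,\qquad \alpha(t,s):=(t-s)(3s-t),
\]
so that all the data are affine in $(x,v)$. In \cite[Section 4.1]{DG} the $x$-derivative of such a Hamiltonian is computed as $\big(\alpha(t,t)+\int_0^t\partial_t\alpha(t,s)\,ds\big)p(t)$. Here $\partial_t\alpha=4s-2t$, so both summands vanish. The derivative is also zero if one differentiates only in the present value $x(t)$. On either reading the printed adjoint equation gives $p\equiv1$ and $q=0$. Along $\hat X=0$ the Hamiltonian is then $-v+v=0$, so the maximum condition holds.

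For $u_1=1$, an integration by parts gives
\[
X'(t)=1+\int_0^t(4s-2t)X(s)\,ds=1+\int_0^t2s(t-s)X'(s)\,ds .
\]
The last kernel is non-negative, so the Neumann series gives $X'(t)\geq1+t^3/3$. Hence $J_1(1,0)=X(1)-1\geq1/12$.

\subsection{The terminal term}

Take $b=v$ and the concave functions $h_1(x)=-x^2$ and $\psi_1(y)=-y$. Then $\zeta_1\equiv-1$, $p_1=q_1=0$, and the Hamiltonian vanishes identically. But $J_1(u)=\E[X(1)^2]$, so $J_1(1,0)=1$. The only hypothesis of Theorem \ref{main} that fails is the concavity of $\varphi_1+\zeta_1(T)h_1$.

\section{Kernels without a time derivative}

The derivative $\partial_tk$ was used only to pass from \eqref{H} to \eqref{Hint} and to obtain the square integrability of $k$. For kernels that are merely measurable in $t$, define the Hamiltonian directly by
\[
\calH_i(s,w,u):=F_i+\zeta_i(s)g_i+k(T,s,u,x)\cdot D_sp_i(T)+\int_s^Tk(t,s,u,x)\cdot D_sa_i(t)\,dt,
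\]
and assume as before that it is well defined and differentiable in $(w,u)$. Require \eqref{X} at $t=T$ and for a.e.\ $t$, and replace the conditions on $k$ in \eqref{L2} by
\[
\E\int_0^T\Big(|k(T,s)|^2+\int_s^T|k(t,s)|^2dt\Big)ds<\infty .
\]
Then Step 1 is not needed, and Steps 2 and 3 are unchanged. So Theorem \ref{main} holds for this Hamiltonian, under the same remaining hypotheses. The last condition allows, for example, singular kernels $k(t,s)=(t-s)^{-\rho}k_0(s,u(s),X(s))$ with $0<\rho<1/2$ and $\sup_s\E|k_0(s,u(s),X(s))|^2<\infty$.

\end{document}
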